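# Minimal Translation of Non-Markovian Rewards without Lookahead

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision process whose rewards depend on history (an NMRDP) is usually solved by translating it into an equivalent Markov decision process (MDP). Thiébaux, Gretton, Slaney, Price and Kabanza showed that the translation can be carried out inside an anytime search, at the price of obtaining only a *blind-minimal* MDP. They left open whether the truly minimal MDP can be built incrementally. This paper shows that it can. Our translation consults the dynamics only at states which the search expands, never creates more states than the minimal equivalent MDP has, and returns exactly that MDP if run to completion. Its amortised cost per transition is polynomial in the number of reward formulae and singly exponential in the length of the longest, whereas the blind-minimal MDP can be doubly exponentially larger than the minimal one. The translation occasionally redirects a transition. We show that this preserves the guarantees of heuristic search, and that no bounded amount of lookahead can replace it. We also determine the smallest MDP which preserves the value of every policy. It can be exponentially smaller than the minimal equivalent MDP, and in domains with a wait action the same method builds it without lookahead.

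# 1. Introduction

## 1.1 The Problem

Many planning objectives refer to the past. A courier robot, for instance, may be rewarded on meeting a client provided that it has earlier visited the depot from which that client's order comes. To apply MDP solution methods, one expands the states with enough information about the history to make the reward Markovian. The number of expanded states, or *e-states*, then governs the cost of planning.

How much must be remembered depends on the dynamics as well as on the reward. Judging from the reward alone, the robot must remember the whole set of depots it has visited. If only one client can be reached, a single bit is enough.

This is a difficulty for anytime search methods such as LAO\* (Hansen & Zilberstein, 2001), which explore only part of the state space. When two histories arrive at the same state, the search does not yet know whether their difference will matter, and finding out seems to require the very exploration it is trying to avoid. We ask whether such a search can nevertheless avoid creating any redundant e-state.

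## 1.2 Existing Approaches

Bacchus, Boutilier and Grove (1996) specify rewards in past linear temporal logic (PLTL) and reduce the MDP by preprocessing all the states of the domain. Thiébaux, Gretton, Slaney, Price and Kabanza (2006) observe that this is unsuited to anytime search, and that the result need not be minimal when there are several reward formulae. They introduce a future logic, \$FLTL, and a translation by formula progression which is driven by the search. Their Theorem 4 states that the result is *blind minimal*: two histories ending in the same state share an e-state exactly when no continuation, feasible or not, distinguishes their rewards. They report knowing no incremental construction of the minimal MDP, and regard blind minimality as essentially the limit for search without lookahead (their Sections 3.8 and 3.9).

Later work compiles rewards into automata. Brafman, De Giacomo and Patrizi (2018) use one minimal deterministic automaton for each LTL$_f$ or LDL$_f$ formula, and explore the product on the fly. Their minimality argument treats the acceptance of each automaton as a separate output and does not involve the dynamics. De Giacomo, Favorito, Iocchi, Patrizi and Ronca (2020) merge the automata into one reward transducer, which can save an exponential factor. Reward machines (Toro Icarte, Klassen, Valenzano, & McIlraith, 2022) specify such a transducer directly.

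An automaton built from the specification alone must still separate histories that differ only on infeasible continuations. The minimal MDP can be recovered by generating the whole reachable product and minimising it afterwards, but by then the redundant e-states have been paid for.

## 1.3 A New Translation

Our main result, Theorem 1, replaces blind minimality by true minimality, still without lookahead. At every moment, the e-states created so far correspond to distinct e-states of the minimal equivalent MDP, and all rewards in the part constructed are exact. Up to a logarithmic factor, the total work is linear in the number of transitions constructed. The result covers \$FLTL, PLTL and automata, in any combination.

The idea is to keep two histories together until the transitions *already seen* prove that they differ. Such a proof remains valid whatever is discovered later, so no e-state is created in vain. When a new proof appears, some transitions are redirected to new e-states. To find the proofs efficiently we represent the reward linearly, so that all known continuations of a state are summarised by a basis of a vector space. Theorem 2 shows that LAO\* remains optimal under redirection, and bounds its expansions in terms of the minimal MDP.

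## 1.4 A Smaller Target

Equivalence requires the same reward at every step, which is more than a planner needs. Theorem 3 characterises the smallest MDP that gives every policy its correct value, and shows that a variant of our translation builds it. This MDP can be exponentially smaller than the minimal equivalent one.

## 1.5 Lower Bounds

The translation redirects transitions, and its cost is exponential in the length of a single formula. Both features are necessary. A translation with bounded lookahead that never redirects can be forced to create $2^{2^k}$ e-states where $O(2^k)$ suffice (Theorem 4). Under the Exponential Time Hypothesis, the exponential dependence on the formula cannot be removed even off-line (Theorem 5).

## 1.6 Organisation of the Paper

Section 2 fixes definitions. Section 3 presents the translation and its use in heuristic search. Section 4 treats the preservation of values, and Section 5 the lower bounds. Section 6 discusses related and future work. Appendix A constructs the linear representations and Appendix B contains the remaining proofs.

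# 2. Background

## 2.1 NMRDPs, Equivalence, Minimality

Let $S$ be a finite set of states, each labelled by the propositions true in it. A *history* is a nonempty finite sequence of states. We write $\mathrm{last}(h)$ for the last state of $h$, and $\Gamma(i)$ for the prefix $\Gamma_0\ldots\Gamma_i$ of an infinite sequence $\Gamma$.

An NMRDP is a tuple $D=\langle S,s_0,A,\Pr,R\rangle$. Here $s_0$ is the initial state, $A(s)$ is the finite nonempty set of actions applicable in $s$, $\Pr(s,a,t)$ is a transition probability, and $R$ maps histories to real numbers. We write $s\to t$ if $\Pr(s,a,t)>0$ for some $a\in A(s)$. A history is *feasible* if it starts at $s_0$ and follows $\to$. A policy $\pi$ assigns an applicable action to each feasible history. Its value is
$$V_\pi=\mathsf E\Big[\sum_{i\ge0}\beta^iR(\Gamma(i))\Big],$$
where $0<\beta<1$ is the discount factor.

An *MDP over $D$* has a finite set of e-states, each lying over a state $\tau(e)$ and carrying a reward $R'(e)$, and an initial e-state $e_0$ over $s_0$. For each $e$ and each $t$ with $\tau(e)\to t$, an *arc* $(e,t)$ points to an e-state $\delta(e,t)$ over $t$. Action $a\in A(\tau(e))$ follows this arc with probability $\Pr(\tau(e),a,t)$. Every feasible history $h$ thus leads to an e-state $\delta^*(h)$. The MDP is *equivalent* to $D$ if $R'(\delta^*(h))=R(h)$ for all feasible $h$. This is the notion of Bacchus et al. (1996) and Thiébaux et al. (2006).

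We need to compare histories relative to partial knowledge of the dynamics.

**Definition 1** *Let $X\subseteq S$. An $X$-continuation of a state $t_0$ is a possibly empty sequence $t_1\ldots t_k$ such that $t_0\to t_1\to\cdots\to t_k$ and $t_0,\ldots,t_{k-1}\in X$. We write $h\equiv_X h'$ if $h$ and $h'$ end in the same state and $R(h\Delta)=R(h'\Delta)$ for every $X$-continuation $\Delta$ of that state. We write $\equiv$ for $\equiv_S$.*

The following is immediate.

**Property 1** *If $X\subseteq X'$, then $h\equiv_{X'}h'$ implies $h\equiv_Xh'$. If $h\equiv_Xh'$, $\mathrm{last}(h)\in X$ and $\mathrm{last}(h)\to t$, then $ht\equiv_Xh't$.*

Let $N$ be the number of $\equiv$-classes $[h]$ of feasible histories. We assume that it is finite, as it is for all the specifications considered below. The classes form an equivalent MDP $D_{\min}$, with $\delta([h],t)=[ht]$ and $R'([h])=R(h)$. In any equivalent MDP, histories leading to the same e-state are $\equiv$-related. Hence $D_{\min}$ is the *minimal* equivalent MDP (Thiébaux et al., 2006, Theorem 3).

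The *blind-minimal* MDP is the quotient obtained when $\Delta$ ranges instead over all finite state sequences. It has at least $N$ e-states.

## 2.2 Reward Specifications

A reward specification is a finite list of components, each describing a set of histories and paired with a real number. $R(h)$ is the sum of the numbers whose components contain $h$. A component may be a deterministic or alternating finite automaton, a PLTL formula, or a reward-normal \$FLTL formula. LTL$_f$ and LDL$_f$ are covered through their polynomial translations into alternating automata (De Giacomo & Vardi, 2013).

PLTL adds $\ominus$ (previously) and $\mathsf S$ (since) to propositional logic. A formula is evaluated at the last position of a history, and $\ominus f$ is false at the first position.

\$FLTL formulae are built from literals, $\top$, $\bot$ and the constant \$, using $\wedge$, $\vee$, $\bigcirc$ (next) and $\mathsf U$ (weak until). They are evaluated on an infinite sequence $\Gamma$ relative to a set $B$ of histories, with \$ true at position $i$ iff $\Gamma(i)\in B$. We write $\Gamma\models_Bf$ for truth at position 0. The set $B_f$ described by $f$ is the intersection of all $B$ such that $\Gamma\models_Bf$ for every $\Gamma$. The formula is *reward-normal* if, for all $\Gamma$ and $B$,
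$$\Gamma\models_Bf\quad\text{iff}\quad\text{every prefix of }\Gamma\text{ that is in }B_f\text{ is in }B.$$

In either logic, $\kappa(f)$ is the number of distinct subformulae of $f$ whose main operator is temporal.

## 2.3 On-Line Translations

In a *partial* MDP only some e-states, the *expanded* ones, have arcs. The others form the *fringe*. A feasible history $h$ is *covered* if $\delta^*(h)$ is defined. The partial MDP is *sound* if $R'(\delta^*(h))=R(h)$ for every covered $h$.

An *on-line translation* is a deterministic algorithm which maintains a partial MDP, starting from the single fringe e-state $e_0$. A solver repeatedly *requests* a fringe e-state, and the translation expands it. The translation knows the reward specification and can read the label of a state. It learns the dynamics through queries: a query at $s$ returns $A(s)$ and the distributions $\Pr(s,a,\cdot)$.

The translation has *lookahead $L$* if it queries only states reachable in at most $L$ steps from the state of a requested e-state. It is *committed* if it never alters or removes an e-state, reward or arc once created. The translation of Thiébaux et al. is committed and has lookahead 0.

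# 3. LAZYMIN: A Translation by Refinement

We first put rewards into linear form, and then use that form to decide $\equiv_X$ as the set $X$ of queried states grows. This yields the translation, which we call LAZYMIN. We then state its properties and embed it in a solution method.

## 3.1 Representing Rewards Linearly

**Definition 2** *A linear representation of $R$ of dimension $d$ consists of a row vector $\alpha$ and, for each state $s$, a $d\times d$ matrix $M_s$ and a column vector $\gamma_s$, such that*
$$R(t_0\ldots t_i)=\alpha M_{t_0}\cdots M_{t_{i-1}}\gamma_{t_i}.$$

For $h=t_0\ldots t_i$, put
$$x(h)=\alpha M_{t_0}\cdots M_{t_{i-1}},\qquad y(h)=M_{t_0}\cdots M_{t_{i-1}}\gamma_{t_i}.$$
If $h$ ends in $s$, then $x(ht)=x(h)M_s$ and
$$R(h\Delta)=x(h)\,y(s\Delta).\tag{1}$$

**Lemma 1** *Every reward specification has a linear representation whose dimension $d$ is at most the sum, over its components, of:*

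- *$2^{\kappa(f)+1}$ for a reward-normal \$FLTL formula $f$;*
- *$2^{\kappa(f)}$ for a PLTL formula $f$;*
- *$n$ for a deterministic automaton with $n$ states;*
- *$2^n$ for an alternating automaton with $n$ states.*

*Every entry of every $x(h)$ is 0 or 1. Every entry of every $y(h)$ is 0 or a number occurring in the specification. Each of $\alpha$, $M_s$ and $\gamma_s$ is computable in time polynomial in $d$ and the size of the specification.*

**Proof:** In Appendix A. □

Dimensions add over components, whereas the sizes of automata multiply in a product. Moreover, a future formula costs one exponential, although its deterministic automaton may cost two.

## 3.2 Tests

Let $X$ be the set of states queried so far. A state is *discovered* if it is $s_0$ or a successor of a member of $X$. By (1), whether two histories ending in $s$ are $\equiv_X$-related depends only on their products with the vectors $y(s\Delta)$, where $\Delta$ is an $X$-continuation of $s$. There may be infinitely many continuations, but the span of these vectors has dimension at most $d$.

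For each discovered $s$ we keep a basis $T(s)$ of this span, and call its members *tests*. Histories $h,h'$ ending in $s$ *agree on* $T(s)$ if $x(h)v=x(h')v$ for all $v\in T(s)$. Tests travel backwards along known transitions: if $v$ is a test at $t$, $s\in X$ and $s\to t$, then $M_sv$ is a candidate test at $s$.

## 3.3 Translation into an MDP

Every e-state $e$ has a feasible history $h_e$ as its *witness*, with $\tau(e)=\mathrm{last}(h_e)$ and $R'(e)=R(h_e)$. It is enough to store $\tau(e)$ and $x(h_e)$. The *history of an arc* $(e,t)$ is $h_et$.

**Algorithm 1** LAZYMIN

```
Initially: X := ∅; Discover(s0); create e0 with witness s0

Discover(t): if t is new, set T(t) := {γ_t} \ {0}

Expand(e), where s = τ(e):
 1  if s ∉ X then
 2     query s; add s to X; Discover(t) for each t with s → t
 3     Q := all pairs (s, M_s v) with s → t and v ∈ T(t)
 4     while Q is not empty, remove a pair (t, v) from Q and do
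 5        if v ∉ span T(t) then
 6           add v to T(t); Split(t, v)
 7           add (u, M_u v) to Q for each u ∈ X with u → t
 8  for each t with s → t do
 9     if no witness ending in t agrees with h_e t on T(t),
          create a fringe e-state with witness h_e t
10     δ(e,t) := the e-state over t whose witness agrees with h_e t

Split(t, v): for each e-state e' over t existing at the call do
    group the arcs pointing to e' by the number x(h)v,
       where h is the history of the arc
    for each group whose number differs from x(h_e')v do
       create a fringe e-state whose witness is the history of
          one arc of the group, and redirect the group to it
```

For example, take the reward formula $q\wedge\ominus\ominus p$. Suppose that $s_0$ has successors $u$ and $u'$, both leading only to $g$, that $p$ holds only in $u$, and that $q$ holds only in another state $z$. After expansions at $s_0$, $u$ and $u'$, the histories $s_0ug$ and $s_0u'g$ share one e-state, where the blind-minimal MDP has two.

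If $g$ turns out to lead only to itself, they share it for good. If instead $g\to z$, the query at $g$ produces the test $M_g\gamma_z$, which measures the reward that would be received at $z$. The two histories disagree on this test, and one arc is redirected to a new e-state.

**Lemma 2** *Between requests, two histories ending in a discovered state $s$ agree on $T(s)$ iff they are $\equiv_X$-related.*

**Proof:** In Appendix B. □

## 3.4 True Minimality

**Theorem 1** *Let the reward of $D$ be given by a linear representation of dimension $d$. For every sequence of requests, the following hold.*

1. *LAZYMIN has lookahead 0, and its partial MDP is sound after each request.*
2. *No e-state is ever discarded, and $e\mapsto[h_e]$ is an injection into $D_{\min}$ preserving states and rewards. In particular, at most $N$ e-states are ever created.*
3. *Every e-state is reachable from $e_0$. Each one other than $e_0$ is mapped to a successor, in $D_{\min}$, of the image of an expanded e-state.*
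4. *The fringe is exhausted after at most $N$ requests, and the MDP is then isomorphic to $D_{\min}$.*
5. *When $m\ge1$ arcs have been built, no arc has been redirected more than $d$ times, and the total number of arithmetic operations and comparisons is*
$$O\big(m(d^3+d\log m)\big).$$
*This excludes the queries and one computation of $M_s$ and $\gamma_s$ for each discovered state.*

**Proof:** In Appendix B. □

Items 2 and 3 apply to an interrupted search as well as a complete one. They say that LAZYMIN has generated no more e-states than the corresponding expansions would have generated in $D_{\min}$, had it been supplied in advance. Unlike the correctness theorem for progression (Thiébaux et al., 2006, Theorem 1), the result needs no proviso that formulae never progress to $\bot$.

Running LAZYMIN to completion on the representation of Lemma 1 also gives an output-sensitive off-line method. For $k$ formulae with at most $\kappa$ temporal subformulae each, we have $d\le k2^{\kappa+1}$, and $m$ is the number of arcs of $D_{\min}$ itself.

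## 3.5 Embedding in Heuristic Search

An e-state may stand for histories which will later be separated, so we must check that the values computed for it remain useful.

Let $V^*(h)$ be the optimal value from history $h$, including its current reward. For $h$ ending in $s$,
$$V^*(h)=R(h)+\beta\max_a\sum_t\Pr(s,a,t)V^*(ht).$$
Let $H(h)$ be a heuristic depending only on $\mathrm{last}(h)$ and $R(h)$. It is *admissible* if $H(h)\ge V^*(h)$ for all feasible $h$.

The solver keeps a value $V(e)$ for each e-state. The initial e-state and those created in line 9 start with $H(h_e)$. An e-state $e$ split from $e'$ starts with $\min(V(e'),H(h_e))$, and so inherits the work already done. A *backup* at an expanded $e$ sets
$$V(e):=R'(e)+\beta\max_a\sum_t\Pr(\tau(e),a,t)V(\delta(e,t)).$$

We use LAO\* in the following form.

1. Solve the partial MDP with the fringe values held fixed, obtaining values $V$ and an optimal stationary policy $\pi$.
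2. If $\pi$ cannot reach the fringe from $e_0$, return $\pi$.
3. Otherwise choose a history $h$ along which $\pi$ reaches a fringe e-state $e$ with positive probability. Make $h$ the witness of $e$, request $e$, and repeat.

Changing the witness costs $O(d^2)$ operations per step of $h$.

To bound the search, consider *partial policies* for $D$, which stop at the first history on which they are undefined. Call such a history a *tip*. The *estimate* of a partial policy is
$$\mathsf E\Big[\sum_{i<\theta}\beta^iR(\Gamma(i))+\beta^\theta H(\Gamma(\theta))\Big],$$
where $\theta$ is the stopping time and the last term is 0 if $\theta=\infty$. A history is *promising* if it is a tip, reached with positive probability, of a partial policy whose estimate is at least $V^*(s_0)$. For deterministic dynamics, this is the familiar condition satisfied by the nodes that A\* expands.

**Theorem 2** *Let $H$ be admissible, and let $P$ be the set of e-states of $D_{\min}$ containing a promising history.*

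1. *Under any interleaving of requests and backups, $V(\delta^*(h))\ge V^*(h)$ for every covered $h$.*
2. *LAO\* with LAZYMIN returns an optimal policy for $D$ after at most $|P|$ expansions. The e-states it creates map injectively to members of $P$ and their successors in $D_{\min}$.*

**Proof:** In Appendix B. □

The same argument gives the same bound for LAO\* run directly on $D_{\min}$, although the two runs need not make the same choices.

# 4. Preserving Values

Equivalence is useful because it preserves the value of every policy. We now take that consequence as the requirement, and allow rewards $R'(e,a)$ that depend on the action.

**Definition 3** *An MDP over $D$ with rewards $R'(e,a)$ is value-equivalent to $D$ if every history-dependent policy has the same value in both.*

Every equivalent MDP is value-equivalent. To find the smallest value-equivalent MDP we use potential-based shaping (Ng, Harada, & Russell, 1999), taking as potential the value of a fixed policy.

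Take the representation of Lemma 1, and fix a *default policy* $\pi_0$ which depends only on the current state. Put
$$w(s)=\sum_{j\ge0}\beta^j\,\mathsf E[y(t_0\ldots t_j)],$$
where $t_0=s,t_1,\ldots$ is generated by $\pi_0$. The series converges because the vectors $y(\cdot)$ are bounded, and
$$w(s)=\gamma_s+\beta M_s\sum_t\Pr(s,\pi_0(s),t)\,w(t).\tag{2}$$
For $h$ ending in $s$, the value of following $\pi_0$ from $h$ is $V_0(h)=x(h)w(s)$. The *advantage* of action $a$ at $h$ is
$$\mathrm{Adv}(h,a)=R(h)+\beta\sum_t\Pr(s,a,t)V_0(ht)-V_0(h).$$
It equals $x(h)\gamma_{s,a}$, where
$$\gamma_{s,a}=\gamma_s+\beta M_s\sum_t\Pr(s,a,t)\,w(t)-w(s).$$

Write $h\approx h'$ if the two histories end in the same state and $\mathrm{Adv}(h\Delta,a)=\mathrm{Adv}(h'\Delta,a)$ for all $S$-continuations $\Delta$ and applicable actions $a$. Let $N_{\rm val}$ be the number of $\approx$-classes of feasible histories.

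The variant LAZYMIN(V) differs from Algorithm 1 in three respects:

- Discover starts $T(t)$ empty.
- Line 3 also queues $(s,\gamma_{s,a})$ for every $a\in A(s)$.
- Rewards are assigned on expansion, by $R'(e,a)=\mathrm{Adv}(h_e,a)+(1-\beta)V_0(s_0)$.

States queried only in order to compute $w$ are not added to $X$.

**Theorem 3** *For every reward specification and default policy, the following hold.*

1. *The smallest value-equivalent MDP has exactly $N_{\rm val}\le N$ e-states.*
2. *Whatever the requests, LAZYMIN(V) creates at most $N_{\rm val}$ e-states. When its fringe is exhausted, it holds a smallest value-equivalent MDP.*
3. *Besides requested states, it needs to query only states reachable from their successors under $\pi_0$. If $\pi_0$ is a wait action known to leave every state unchanged, it has lookahead 0.*

**Proof:** In Appendix B. □

The saving can be exponential. Take two states, in which $p$ is respectively false and true, with a wait action and a toggle action. Give reward 1 to $\ominus^kp$. Two histories are $\equiv$-related exactly when their last $k+1$ values of $p$ coincide, counting missing values as false. Thus $N=2^{k+1}$. But paying $\beta^k$ as soon as $p$ holds gives every trajectory the same discounted return, so $N_{\rm val}=2$.

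# 5. Lower Bounds

## 5.1 Redirection Is Necessary

**Theorem 4** *For all $k\ge1$ and $L\ge0$ there are a reward-normal \$FLTL formula $f$ of length $O(k)$, a family of NMRDPs with the single reward formula $f$, and a solver, such that:*

1. *every member of the family has $N\le2^{k+1}+2L+6$;*
2. *the blind-minimal MDP of every member has at least $2^{2^k}$ e-states;*
3. *every committed translation with lookahead $L$ which is sound on the family creates at least $2^{2^k}$ e-states on every member, when driven by this solver.*

**Proof:** In Appendix B. □

The family formalises the courier example of Section 1.1. For fixed $L$, LAZYMIN builds its minimal MDP in time $2^{O(k)}$. Any method that first generates the reachable product with a deterministic automaton for $f$ takes time at least $2^{2^k}$. The theorem also locates the obstacle identified by Thiébaux et al.: it arises from combining limited lookahead with commitment, and disappears if either is dropped.

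## 5.2 One Exponential Is Necessary

We use the Exponential Time Hypothesis (Impagliazzo & Paturi, 2001) in this form: for some $c>0$, satisfiability of 3-CNF formulae with $n$ variables cannot be decided in time $2^{cn}$ times a polynomial in the input size.

**Theorem 5** *Under this hypothesis, there is an $\varepsilon>0$ with the following property. No algorithm, given explicit dynamics and one reward-normal \$FLTL formula $f$, builds $D_{\min}$ in time $2^{\varepsilon\kappa(f)}$ times a polynomial in $N$ and the input size.*

**Proof:** In Appendix B. □

# 6. Conclusion, Related, and Future Work

We have shown that an anytime search can work within the size of the minimal equivalent MDP while consulting only the transitions it asks for. It must accept that arcs are sometimes redirected, and this costs it neither admissibility nor optimality.

Several ingredients are classical. Propagating a basis to decide equivalence of linearly represented functions goes back to Schützenberger (1961) and Tzeng (1992). Reading an alternating automaton deterministically from right to left is due to Chandra, Kozen and Stockmeyer (1981), and minimisation through reversal to Brzozowski (1962). Keeping witnesses that are pairwise separated by tests is the organising principle of active automata learning (Angluin, 1987; Kearns & Vazirani, 1994). Automata learning has also been used to infer unknown rewards (Rens & Raskin, 2020; Xu et al., 2020). In our setting the reward is known and the dynamics are revealed gradually. The tests can therefore be kept complete for everything seen so far, which makes each intermediate MDP exact and removes the need for equivalence queries.

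Building a minimal reachable quotient directly is the aim of Bouajjani, Fernandez and Halbwachs (1990) and of Lee and Yannakakis (1992). Dean and Givan (1997) develop model minimisation for MDPs. These methods split blocks of states using a symbolic description of the whole transition relation. Nicol and Frohme (2025) interleave determinisation with minimisation, keeping unexplored states apart and merging states once they are known to be equivalent. Their intermediate automata can consequently exceed the minimal size.

Section 4 uses the performance-difference identity (Kakade & Langford, 2002). Moving rewards earlier is also the idea behind weight pushing (Mohri, 1997) and reward redistribution (Arjona-Medina et al., 2019). The formula in Theorem 4 adapts the set-membership languages used for doubly exponential automata bounds (Chandra et al., 1981; Kupferman & Vardi, 2001).

Our results are theoretical. On specifications for which syntactic progression already gives a small MDP, the linear algebra may cost more than it saves, and an experimental comparison is needed. Theorem 2 does not cover heuristics that depend on the history beyond the current state and reward. Finally, we do not know whether the bound $N_{\rm val}$ can be attained without lookahead, and with comparable guarantees for the search, in domains that have no wait action.

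# Appendix A. Linear Representations of Specifications

We prove Lemma 1. Representations of components are combined by concatenating the vectors and forming block-diagonal matrices. It therefore suffices to treat one component, with reward $r$.

**Forward components.** For a deterministic automaton, index the coordinates by its states. Let $\alpha$ be the unit vector of the initial state. Let $M_s(q,q')$ be 1 if reading $s$ takes $q$ to $q'$, and 0 otherwise. Let $\gamma_s(q)$ be $r$ if that $q'$ is accepting, and 0 otherwise. This represents the component. Each $x(h)$ is a unit vector, and each $y(h)$ has entries in $\{0,r\}$.

For a PLTL formula $f$, let $C$ consist of its $\mathsf S$-subformulae and those $g$ for which $\ominus g$ is a subformula. Then $|C|\le\kappa(f)$. The formula $g\,\mathsf S\,g'$ is equivalent to $g'\vee(g\wedge\ominus(g\,\mathsf S\,g'))$. Hence the current truth of every subformula is determined by the current state and the set of members of $C$ true at the previous position, taken to be empty at the start. Use the subsets of $C$ as automaton states, and let $\gamma_s$ pay $r$ exactly when $f$ evaluates to true.

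**Backward components.** Suppose we have a finite set $\mathcal Y$, a subset $\mathcal Y_0$, maps $\mathrm{pre}_s:\mathcal Y\to\mathcal Y$ and elements $\mathrm{end}_s\in\mathcal Y$, such that $t_0\ldots t_i$ is rewarded iff
$$\mathrm{pre}_{t_0}\circ\cdots\circ\mathrm{pre}_{t_{i-1}}(\mathrm{end}_{t_i})\in\mathcal Y_0.\tag{3}$$
Index the coordinates by $\mathcal Y$, and write $\mathbf 1_Y$ for the unit column vectors. Let $\alpha$ be the indicator of $\mathcal Y_0$, and put
$$M_s\mathbf 1_Y=\mathbf 1_{\mathrm{pre}_s(Y)},\qquad\gamma_s=r\,\mathbf 1_{\mathrm{end}_s}.$$
By (3), this represents the component. Each $x(h)$ has entries in $\{0,1\}$, and each $y(h)$ is $r$ times a unit vector.

For an alternating automaton, let $\mathcal Y$ consist of its sets of states, and $\mathcal Y_0$ of those containing the initial state. Let $\mathrm{pre}_s(Y)$ be the set of states whose transition condition on $s$ is satisfied by $Y$. Let $\mathrm{end}_s=\mathrm{pre}_s(F)$, where $F$ is the set of final states. Then (3) is the definition of acceptance.

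For a reward-normal \$FLTL formula $f$, let $C$ consist of $f$, its $\mathsf U$-subformulae, and those $g$ for which $\bigcirc g$ is a subformula. Then $|C|\le\kappa(f)+1$. The formula $g\,\mathsf U\,g'$ is equivalent to $g'\vee(g\wedge\bigcirc(g\,\mathsf U\,g'))$. So recursion on subformulae computes the set $\Phi(s,b,Y)$ of members of $C$ true at a position from three things: the state $s$ there, the truth value $b$ of \$ there, and the set $Y$ of members of $C$ true at the next position.

Fix a state $z$. Let $Y_\infty$ be the set of members of $C$ true on $zzz\ldots$ when \$ is true throughout. It is easily computed, since on this sequence $\bigcirc g$ reduces to $g$ and $g\,\mathsf U\,g'$ reduces to $g\vee g'$.

Given a history $h$, take $\Gamma=hzzz\ldots$ and let $B$ contain every history except $h$. Reward-normality gives
$$h\in B_f\quad\text{iff}\quad\Gamma\not\models_Bf.$$
Along $\Gamma$, the constant \$ is false exactly at the last position of $h$. Thus (3) holds with $\mathcal Y=2^C$ and
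$$\mathcal Y_0=\{Y:f\notin Y\},\qquad\mathrm{pre}_s(Y)=\Phi(s,\text{true},Y),\qquad\mathrm{end}_s=\Phi(s,\text{false},Y_\infty).$$

In every case, $M_s$ and $\gamma_s$ are obtained by evaluating the formula or the transition conditions once per coordinate, which gives the time bound. □

# Appendix B. Proofs of Theorems

## Proof of Lemma 2

Let $W_X(s)$ be the span of the vectors $y(s\Delta)$ over all $X$-continuations $\Delta$ of $s$. By (1), it suffices to show that $T(s)$ spans $W_X(s)$.

A vector placed in $T(s)$ is either $\gamma_s=y(s)$, or $M_sv$ with $s\in X$, $s\to t$ and $v\in T(t)$. Since $M_sy(t\Delta)=y(st\Delta)$ and $X$ only grows, induction shows that every test at $s$ is $y(s\Delta)$ for some $X$-continuation $\Delta$.

Conversely, $\gamma_s$ is in the span of $T(s)$ from the discovery of $s$ onwards. Suppose that $s\in X$, $s\to t$ and $v\in T(t)$. The pair $(s,M_sv)$ was queued in line 3 if $v$ was present at that point, and in line 7 otherwise. The queue is empty between requests, so $M_sv$ is in the span of $T(s)$. Thus $M_s$ maps the span of $T(t)$ into that of $T(s)$. Induction on the length of $\Delta$ now puts every $y(s\Delta)$ in the span of $T(s)$. □

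## Proof of Theorem 1

The algorithm maintains two invariants.

- **(I1)** Witnesses are feasible, and the witnesses of distinct e-states over a state $t$ do not agree on $T(t)$.
- **(I2)** For every arc $(e,t)$, the history $h_et$ agrees on $T(t)$ with the witness of $\delta(e,t)$.

Both hold initially. Each new witness extends an old one by a transition, so it is feasible. Discover changes $T(t)$ only when there is no e-state over $t$.

Consider line 6. An arc left in place agrees with its target on the new test $v$. A redirected arc agrees with its new target on $v$, by the grouping. It also agrees with it on the older tests, because both agree on these with the old target. So (I2) is restored. A new e-state differs on $v$ from the e-state $e'$ it was split from, and from the others split from $e'$. It differs from every remaining e-state over $t$ on an older test. So (I1) is preserved.

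Lines 9 and 10 preserve both invariants, and (I1) makes the target in line 10 unique.

We next show that, between requests,
$$h\equiv_Xh_{\delta^*(h)}\quad\text{for every covered }h.\tag{4}$$
This holds for $h=s_0$, the witness of $e_0$. Suppose that $ht$ is covered, and let $e=\delta^*(h)$. Then $e$ is expanded, so $\tau(e)\in X$. The induction hypothesis and Property 1 give $ht\equiv_Xh_et$. By (I2) and Lemma 2, $h_et\equiv_Xh_{\delta(e,t)}$. This proves (4).

*Item 1.* The only query is in line 2, at the requested state. Soundness follows from (4), using the empty continuation.

*Item 2.* The algorithm deletes nothing. By (I1) and Lemma 2, the witnesses of distinct e-states are not $\equiv_X$-related. By Property 1 they are not $\equiv$-related either. They are feasible, so they determine distinct e-states of $D_{\min}$, with the required states and rewards.

*Item 3.* Every e-state other than $e_0$ takes its witness $h_et$ from an arc $(e,t)$ out of an older, expanded e-state, and that arc is made to point to it. The history of this arc equals the witness of its target, so the arc is never redirected again. Reachability follows by induction on the order of creation. Also, $[h_et]$ is a successor of $[h_e]$ in $D_{\min}$.

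*Item 4.* Each request expands a different e-state, so there are at most $N$ requests. When the fringe is empty, every feasible history is covered and $X$ contains every reachable state. Hence $\equiv_X$ and $\equiv$ coincide on feasible histories. By (4) the injection is onto, and by (I2) it sends $\delta(e,t)$ to $[h_et]$. It is therefore an isomorphism.

*Item 5.* Each $T(t)$ is linearly independent, so Split is called at most $d$ times for any $t$. This bounds the redirections of each arc.

Every state in $X$ lies under an expanded e-state. There are therefore at most $m$ known transitions, and at most $m+1$ discovered states. By the proof of item 3 there are at most $m+1$ e-states. We keep lists of the known predecessors of each state and of the arcs into each e-state.

Each known transition $u\to t$ queues one pair for each test at $t$, making at most $md$ pairs. If a reduced echelon basis is stored alongside each $T(t)$, then forming a candidate, testing it and updating the basis take $O(d^2)$ operations. The total is $O(md^3)$.

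Each arc and each e-state takes part in at most $d$ calls to Split. Each time it costs $O(d)$ for a scalar product and $O(1+\log m)$ for grouping.

For lines 9 and 10, store the e-states over $t$ in a trie indexed by their values on successive tests, with a balanced search tree at each node. Split adds one level to this trie within the cost just counted. For a new arc, computing $x(h_et)$ and its test values takes $O(d^2)$ operations, and lookup or insertion takes $O(d+d\log m)$. Summing gives the bound. □

For the representations of Lemma 1 with rational rewards, these operations involve numbers of polynomial length. Every test is a vector $y(\cdot)$, so test values are sums of at most $d$ rewards. The entries of the reduced echelon bases are ratios of minors of matrices of tests.

## Proof of Theorem 2

First consider the change of witness in LAO\*. By (4), the new witness is $\equiv_X$-related to the old one. The e-state concerned has no outgoing arcs, and if it is $e_0$ the witness remains $s_0$. So (I1), (I2) and (4) are preserved. Soundness and injectivity follow as before.

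*Item 1.* We show that
$$V(e)\ge V^*(h)\quad\text{for every e-state }e\text{ and every feasible }h\equiv_Xh_e.\tag{5}$$
Together with (4), this proves the item.

If $V(e)$ has just been set to $H(h_e)$, then (5) holds for $e$, because $h\equiv_Xh_e$ implies $H(h)=H(h_e)$. Enlarging $X$ only shrinks the set of histories in (5). A change of witness leaves that set unchanged.

Suppose that $e$ is created by Split during a request which enlarges $X$ to $X'$. Through one or more splits, it descends from an e-state $e'$ that existed before the request, and $V(e)=\min(V(e'),H(h_e))$. Its witness is the history of an arc that pointed to $e'$ before the request, so $h_e\equiv_Xh_{e'}$. Any feasible $h\equiv_{X'}h_e$ therefore satisfies $h\equiv_Xh_{e'}$, whence $V(e')\ge V^*(h)$. As $H(h_e)=H(h)\ge V^*(h)$ also, (5) holds for $e$.

Finally, consider a backup at $e$, and a feasible $h\equiv_Xh_e$. We have $R(h)=R'(e)$, and $ht\equiv_Xh_{\delta(e,t)}$ for each successor $t$. The new value is therefore at least
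$$R(h)+\beta\max_a\sum_t\Pr(\tau(e),a,t)V^*(ht)=V^*(h).$$

*Item 2.* The solution of the partial MDP is the limit of repeated backups, so it satisfies (5). In particular, $V(e_0)\ge V^*(s_0)$ after step 1 of every iteration.

Let $\sigma$ be the partial policy that plays $\pi(\delta^*(h))$ at $h$ when $\delta^*(h)$ is expanded, and is undefined otherwise. By soundness, it receives the same rewards before stopping as $\pi$ does before reaching the fringe. At a tip $h$, the fringe value $V(\delta^*(h))$ is at most $H(h)$. Thus the estimate of $\sigma$ is at least $V(e_0)$, and hence at least $V^*(s_0)$.

If $\pi$ cannot reach the fringe, this estimate is the true value of $\sigma$, which is therefore optimal. Otherwise, the history chosen in step 3 is promising, and it becomes the permanent witness of the e-state expanded. By injectivity, the expanded e-states map to distinct members of $P$. So the search stops after at most $|P|$ expansions. Every other e-state has a witness $h_et$ with $e$ expanded, and maps to a successor of a member of $P$. □

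## Proof of Theorem 3

*Lower bound.* Let $D'$ be value-equivalent to $D$. Let $V_0'(e)$ be the value of $\pi_0$ from $e$ in $D'$, and put
$$\mathrm{Adv}'(e,a)=R'(e,a)+\beta\sum_t\Pr(\tau(e),a,t)V'_0(\delta(e,t))-V'_0(e).$$

Fix a feasible $h=t_0\ldots t_i$ and an action $a\in A(t_i)$. At each proper prefix of $h$, choose an action giving the next state of $h$ positive probability. Let $\lambda>0$ be the product of these probabilities. Let $\pi'$ use the chosen actions at those prefixes and follow $\pi_0$ at all other histories. Let $\pi$ be the same except that it plays $a$ at $h$.

The difference between the values of $\pi$ and $\pi'$ is $\lambda\beta^i\mathrm{Adv}(h,a)$ in $D$, and $\lambda\beta^i\mathrm{Adv}'(\delta^*(h),a)$ in $D'$. Consequently
$$\mathrm{Adv}(h,a)=\mathrm{Adv}'(\delta^*(h),a).$$
If two histories lead to the same e-state, so do their extensions by any continuation, and hence they are $\approx$-related. Thus $D'$ has at least $N_{\rm val}$ e-states. Taking $D'=D_{\min}$ gives $N_{\rm val}\le N$.

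*Construction.* Define $\approx_X$ like $\approx$, but using only those $X$-continuations $\Delta$ for which $\mathrm{last}(h\Delta)\in X$. Both parts of Property 1 hold for $\approx_X$.

The proof of Lemma 2 applies with the initial vectors $\gamma_s$ replaced by the vectors $\gamma_{s,a}$ for $s\in X$. It shows that $T(s)$ spans the same space as the vectors
$$M_{t_0}\cdots M_{t_{j-1}}\gamma_{t_j,a},\qquad s=t_0\to\cdots\to t_j,\quad t_0,\ldots,t_j\in X,\quad a\in A(t_j).$$
So agreement on $T(s)$ is now $\approx_X$.

The proofs of (I1) and (I2) do not depend on which vectors are queued. Hence the witnesses of distinct e-states are never $\approx$-related, and at most $N_{\rm val}$ e-states are created. Likewise (4) holds for $\approx_X$. Whenever $h$ leads to an expanded e-state, its last state is in $X$, and so
$$R'(\delta^*(h),a)=\mathrm{Adv}(h,a)+(1-\beta)V_0(s_0).\tag{6}$$
When the fringe is empty, (6) holds for every feasible $h$.

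Let $a_i$ be the action of an arbitrary policy $\pi$ at stage $i$. Then
$$\mathsf E[\mathrm{Adv}(\Gamma(i),a_i)]=\mathsf E[R(\Gamma(i))]+\beta\,\mathsf E[V_0(\Gamma(i+1))]-\mathsf E[V_0(\Gamma(i))].$$
Multiply by $\beta^i$ and sum. Since $V_0$ is bounded, the sum telescopes to $V_\pi-V_0(s_0)$. The constant in (6) contributes $V_0(s_0)$. The MDP is therefore value-equivalent to $D$. With the lower bound, this proves items 1 and 2.

*Item 3.* In each block of the representation in Appendix A, either all the matrices $M_s$ have exactly one 1 in each row, or all have exactly one 1 in each column, the other entries being 0. They do not increase the maximum norm in the first case, or the sum norm in the second. On any set of states closed under $\pi_0$, the right-hand side of (2) is thus a contraction in each block. So $w$ is the unique solution of that linear system.

Computing $\gamma_{s,a}$ requires $w$ only at $s$ and its successors, which gives the claim about queries. For a wait action, (2) gives $w(t)=(I-\beta M_t)^{-1}\gamma_t$, which requires no query. □

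## Proof of Theorem 4

For a literal or constant $\ell$, let $\mathrm{first}(\ell)$ abbreviate $\neg q\,\mathsf U\,(q\wedge\ell)$. It says that $\ell$ holds at the first position satisfying $q$, if there is one. Both lower bounds use the following observation.

**Lemma 3** *Let $g$ be a formula without \$. Suppose that, on sequences in which $q$ occurs, its truth is determined by the prefix ending at the first occurrence. Let $K$ be the set of such prefixes that make $g$ false. Then $f=g\vee\mathrm{first}(\$)$ is reward-normal and $B_f=K$.*

**Proof:** We have $\Gamma\not\models_Bf$ iff some prefix of $\Gamma$ is in $K\setminus B$. Every history is a prefix of some $\Gamma$, so $f$ holds on all sequences iff $K\subseteq B$. Hence $B_f=K$, and the first equivalence is reward-normality. □

Use propositions $c,q,p_1,\ldots,p_k$, and call the values of $p_1,\ldots,p_k$ in a state its *code*. Put
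$$g=\Big(\neg c\vee\bigvee_{j=1}^k\big((p_j\wedge\mathrm{first}(\neg p_j))\vee(\neg p_j\wedge\mathrm{first}(p_j))\big)\Big)\ \mathsf U\ q,$$
and give reward 1 to $f=g\vee\mathrm{first}(\$)$. If $q$ occurs, $g$ says that every $c$-state before the first $q$-state has a different code from it. By Lemma 3, $f$ is reward-normal. It rewards the first $q$-state iff some earlier $c$-state had the same code, and rewards nothing else.

All members of the family have the same states:

- for each $b\in\{0,1\}^k$, a *depot* $u_b$ with code $b$, satisfying $c\wedge\neg q$;
- for each $b\in\{0,1\}^k$, a *client* $z_b$ with code $b$, satisfying $q\wedge\neg c$;
- the initial state $s_0$, corridor states $o_0,\ldots,o_L$, and a sink, all satisfying $\neg c\wedge\neg q$ and distinguished by further propositions.

All actions are deterministic. From $s_0$ or any depot one may move to any depot or to $o_0$. For $j<L$, the only successor of $o_j$ is $o_{j+1}$. Clients lead to the sink, which leads to itself. There is one member $D_b$ for each code $b$, in which the only successor of $o_L$ is $z_b$.

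*Item 1.* In $D_b$ it suffices to record whether $u_b$ has been visited, at the depots, in the corridor and at $z_b$. Counting $s_0$ and the sink, this gives an equivalent MDP with at most $2(2^k+L+2)+2$ e-states.

*Item 2.* For $C\subseteq\{0,1\}^k$, let $h_C$ be a history that starts at $s_0$, visits exactly the depots with codes in $C$, and ends at $o_0$. These $2^{2^k}$ histories are feasible. If a code $b'$ belongs to exactly one of $C$ and $C'$, then exactly one of $h_Cz_{b'}$ and $h_{C'}z_{b'}$ is rewarded. So the blind-minimal MDP separates them all.

*Item 3.* In a first phase, the solver requests the oldest fringe e-state over $s_0$ or a depot, for as long as there is one. Afterwards it always requests the oldest fringe e-state.

The state $o_L$ is at distance $L+1$ from every state requested in the first phase, so it is not queried. That phase is therefore identical on all members of the family. If it never ends, the number of e-states grows without bound. Otherwise every $h_C$ is covered at its end.

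Suppose that $\delta^*(h_C)=\delta^*(h_{C'})$ at that point, with $C\ne C'$. Choose $b$ in exactly one of $C$ and $C'$, and continue the run on $D_b$. The extensions of both histories by $o_1\ldots o_Lz_b$ eventually become covered. The translation is committed, so they lead to the same e-state. Exactly one of them is rewarded, which contradicts soundness. Hence the first phase creates at least $2^{2^k}$ e-states, on every member. □

## Proof of Theorem 5

Let $\psi$ be a 3-CNF formula with $n$ variables. Build deterministic dynamics with an initial state, $n$ successive layers, a final state and a sink. Layer $j$ has one state for each of the two literals on variable $j$, and either can be chosen from the preceding layer. The state for literal $\ell$ is the only one satisfying a proposition $p_\ell$. The final state is the only one satisfying $q$. Feasible histories ending at the final state thus correspond to truth assignments.

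Writing $\bar\ell$ for the complement of $\ell$, give reward 1 to
$$f=\Big(\bigvee_{\text{clauses }J\text{ of }\psi}\ \bigwedge_{\ell\in J}\big(\neg q\,\mathsf U\,(p_{\bar\ell}\wedge\neg q)\big)\Big)\vee\mathrm{first}(\$).$$
If $q$ occurs, the inner formula says that $p_{\bar\ell}$ holds at some position before the first occurrence. By Lemma 3, $f$ is reward-normal. A feasible history is rewarded iff it ends at the final state and its assignment satisfies $\psi$. Moreover $\kappa(f)\le2n+1$.

If $\psi$ is unsatisfiable, every feasible history has reward 0, so $N=2n+3$. Suppose that an algorithm as in the theorem exists with $\varepsilon=c/2$. Run it for the time its bound allows when $N=2n+3$. If it has not stopped, $\psi$ is satisfiable. If it has, $\psi$ is satisfiable iff the output has a nonzero reward. This decides satisfiability in time $2^{cn}$ times a polynomial, contrary to the hypothesis. □

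# References

Angluin, D. (1987). Learning regular sets from queries and counterexamples. *Information and Computation*, *75*(2), 87–106.

Arjona-Medina, J., Gillhofer, M., Widrich, M., Unterthiner, T., Brandstetter, J., & Hochreiter, S. (2019). RUDDER: Return decomposition for delayed rewards. In *Proc. NeurIPS*.

Bacchus, F., Boutilier, C., & Grove, A. (1996). Rewarding behaviors. In *Proc. AAAI*, pp. 1160–1167.

Bouajjani, A., Fernandez, J.-C., & Halbwachs, N. (1990). Minimal model generation. In *Proc. CAV*.

Brafman, R., De Giacomo, G., & Patrizi, F. (2018). LTLf/LDLf non-Markovian rewards. In *Proc. AAAI*. Preliminary version: arXiv:1706.08100.

Brzozowski, J. (1962). Canonical regular expressions and minimal state graphs for definite events. In *Proc. Symposium on Mathematical Theory of Automata*.

Chandra, A., Kozen, D., & Stockmeyer, L. (1981). Alternation. *Journal of the ACM*, *28*(1), 114–133.

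De Giacomo, G., Favorito, M., Iocchi, L., Patrizi, F., & Ronca, A. (2020). Temporal logic monitoring rewards via transducers. In *Proc. KR*.

De Giacomo, G., & Vardi, M. (2013). Linear temporal logic and linear dynamic logic on finite traces. In *Proc. IJCAI*.

Dean, T., & Givan, R. (1997). Model minimization in Markov decision processes. In *Proc. AAAI*.

Hansen, E., & Zilberstein, S. (2001). LAO\*: A heuristic search algorithm that finds solutions with loops. *Artificial Intelligence*, *129*, 35–62.

Impagliazzo, R., & Paturi, R. (2001). On the complexity of k-SAT. *Journal of Computer and System Sciences*, *62*(2), 367–375.

Kakade, S., & Langford, J. (2002). Approximately optimal approximate reinforcement learning. In *Proc. ICML*.

Kearns, M., & Vazirani, U. (1994). *An Introduction to Computational Learning Theory*. MIT Press.

Kupferman, O., & Vardi, M. (2001). Model checking of safety properties. *Formal Methods in System Design*, *19*(3), 291–314.

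Lee, D., & Yannakakis, M. (1992). Online minimization of transition systems. In *Proc. STOC*.

Mohri, M. (1997). Finite-state transducers in language and speech processing. *Computational Linguistics*, *23*(2), 269–311.

Ng, A., Harada, D., & Russell, S. (1999). Policy invariance under reward transformations: Theory and application to reward shaping. In *Proc. ICML*.

Nicol, J., & Frohme, M. (2025). Deconstructing subset construction: Reducing while determinizing. arXiv:2505.10319.

Rens, G., & Raskin, J.-F. (2020). Learning non-Markovian reward models in MDPs. arXiv:2001.09293.

Schützenberger, M.-P. (1961). On the definition of a family of automata. *Information and Control*, *4*, 245–270.

Thiébaux, S., Gretton, C., Slaney, J., Price, D., & Kabanza, F. (2006). Decision-theoretic planning with non-Markovian rewards. *Journal of Artificial Intelligence Research*, *25*, 17–74. arXiv:1109.2355.

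Toro Icarte, R., Klassen, T., Valenzano, R., & McIlraith, S. (2022). Reward machines: Exploiting reward function structure in reinforcement learning. *Journal of Artificial Intelligence Research*, *73*, 173–208.

Tzeng, W.-G. (1992). A polynomial-time algorithm for the equivalence of probabilistic automata. *SIAM Journal on Computing*, *21*(2), 216–227.

Xu, Z., Gavran, I., Ahmad, Y., Majumdar, R., Neider, D., Topcu, U., & Wu, B. (2020). Joint inference of reward machines and policies for reinforcement learning. In *Proc. ICAPS*. arXiv:1909.05912.
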